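Claude

*Autonomous unpublished manuscript*

# Pseudonormal and Quasiregular Convex Representations of Semialgebraic and Hölder-Subsmooth Sets

**Abstract**

Constraint qualifications depend on how a feasible set is written. We ask which of them can be secured by rewriting a given set, with finitely many additional variables, in terms of smooth equality constraints and a convex abstract set constraint. Every compact semialgebraic set has a representation of this kind that admits Lagrange multipliers at all points, is quasiregular wherever the tangent cone is convex, and has an error bound wherever the set is locally subsmooth. No such representation has either of the last two properties at any other point. A pseudonormal local representation exists exactly where the set is locally subsmooth and its tangent cones have locally constant dimension. This characterizes the amenable semialgebraic sets. Without semialgebraicity, a closed set that is subsmooth with Hölder exponent $\alpha\in(0,1)$ has local representations with an error bound and $\beta$-Hölder constraint gradients for every $\beta<\alpha$, but in general not for $\beta=\alpha$.

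## 1. INTRODUCTION

Lagrange multiplier theory deals with minimization over sets of the form

$$C=X\cap\{w\mid h(w)=0\}\cap\{w\mid g(w)\le 0\},\tag{1.1}$$

where $X$ is closed and the vector functions $h$ and $g$ are smooth (continuously differentiable). Ozdaglar and Bertsekas [OzB04] compared three properties of such a system: pseudonormality, quasiregularity, and admittance of Lagrange multipliers. They proved that when $X$ is regular, pseudonormality implies quasiregularity and makes $C$ regular. They also showed that quasiregularity need not produce multipliers, even for convex $X$.

These properties belong to the system (1.1), whereas regularity belongs to the set. We are interested in the converse direction: what must a set be like in order to have a description with each of these properties? With $X$ unrestricted the question is empty, since one may take $X=C$. We therefore require $X$ to be convex, and we allow additional variables.

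A *convex representation* of a closed set $S\subset\Re^n$ consists of a smooth function $\psi:\Re^n\to\Re^m$ and a closed convex set $X\subset\Re^{n+m}$ such that

$$S=\{x\mid \Psi(x)\in X\},\qquad \Psi(x)=\big(x,\psi(x)\big).\tag{1.2}$$

Minimizing over $S$ is then the same as minimizing over

$$C=X\cap\{(x,u)\mid h(x,u)=0\},\qquad h(x,u)=u-\psi(x).\tag{1.3}$$

A *local* representation at $x^*$ is a convex representation of a closed set that coincides with $S$ near $x^*$.

We write $T_S(x)$ for the tangent (contingent) cone, $T_S(x)^*$ for its polar, and $N_S(x)$ for the set of limits of vectors $z^k\in T_S(x^k)^*$ with $x^k\in S$, $x^k\to x$. The set $S$ is *regular* at $x$ if $N_S(x)=T_S(x)^*$.

Let $x\in S$, let $w=\Psi(x)$, and let $J(x)$ be the Jacobian of $\Psi$. For the system (1.3), the cone $V(w)$ of first order feasible variations is the range of $J(x)$, and $T_C(w)=J(x)T_S(x)$. The conditions that concern us take the following form.

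(a) The representation *admits Lagrange multipliers* at $x$ if multipliers exist for every smooth cost having a local minimum over $C$ at $w$. By Proposition 3 of [OzB04], this means that $T_C(w)^*=T_X(w)^*+V(w)^*$, or equivalently

$$T_S(x)^*=J(x)'N_X(w).\tag{1.4}$$

The inclusion $\supset$ always holds.

(b) It is *quasiregular* at $x$ if $T_C(w)=T_X(w)\cap V(w)$, or equivalently

$$T_S(x)=\{e\mid J(x)e\in T_X(w)\}.\tag{1.5}$$

The inclusion $\subset$ always holds.

(c) It has an *error bound* at $x$ if for some $\kappa$ and all $y$ near $x$,

$$\operatorname{dist}(y,S)\le\kappa\operatorname{dist}\big(\Psi(y),X\big).\tag{1.6}$$

This property, also called metric subregularity, is the usual source of exact penalties (see [BCH19]).

(d) It is *pseudonormal* at $x$ (see [BeO02]) if there are no vector $\lambda\ne0$ and sequence $\{w^k\}\subset X$ converging to $w$ such that $-\sum_i\lambda_i\nabla h_i(w)\in N_X(w)$ and $\lambda'h(w^k)>0$ for all $k$. It is *quasinormal* if the same holds with the last inequality replaced by $\lambda_ih_i(w^k)>0$ for all $i$ with $\lambda_i\neq0$.

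(e) It is *normal* at $x$ if $\zeta=0$ is the only vector of $N_X(w)$ with $J(x)'\zeta=0$.

Normality implies pseudonormality, which implies quasinormality. The sets that have a normal local representation are the *amenable* sets of Poliquin and Rockafellar [PoR92].

Any system (1.1) with $X$ convex can be put in the form (1.2) by using $\psi=(h,g)$ and the convex set $X\times\{0\}\times\{v\mid v\le0\}$. This leaves (a)-(c) unchanged. It may destroy pseudonormality when inequalities are present, so our results on (d) refer to the equality form (1.3).

The geometric condition that we need is a uniform version of regularity, due to Aussel, Daniilidis, and Thibault [ADT05]. We call $S$ *subsmooth around* $x^*$ if there are $\rho>0$ and a function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that

$$z'(y-x)\le\omega(\|y-x\|)\,\|z\|\,\|y-x\|\tag{1.7}$$

for all $x,y\in S$ with $\|x-x^*\|\le\rho$ and all $z\in T_S(x)^*$. If one can take $\omega(t)=ct^\alpha$, we call $S$ *$\alpha$-subsmooth around* $x^*$. Both notions are local, since (1.7) is trivial with $\omega=1$.

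For semialgebraic sets, our results give the following exact correspondence.

| Some local representation at $x^*$ | if and only if |
|---|---|
| admits Lagrange multipliers | (no condition) |
| is quasiregular | $T_S(x^*)$ is convex |
| has an error bound | $S$ is subsmooth around $x^*$ |
| is pseudonormal (or quasinormal, or normal) | $S$ is subsmooth around $x^*$, and $\dim T_S(x)$ is constant for $x\in S$ near $x^*$ |

If $S$ is also compact, a single representation attains the first three rows at all points simultaneously.

It is known that amenable sets are subsmooth (see Lewis, Luke, and Malick [LLM09]), and further geometric consequences of amenability are developed by Lewis, Nicolae, and Tian [LNT24]. The converse results known to us concern the exponent $\alpha=1$, where one additional variable $u=\|x\|^2$ produces convexity. For example, a lower-$C^2$ function is locally a convex function minus a quadratic ([RoW98], Theorem 10.33). A different line of work starts from a system that satisfies a constant rank condition, and reduces it to one that satisfies the Mangasarian-Fromovitz condition (Lu [Lu11], Andreani, da Rosa, and Secchin [ARS25]).

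The quadratic device breaks down for $\alpha<1$, the range studied by Daniilidis and Malick [DaM05]. No smooth function exceeds all its linearizations by $\|y-x\|^{1+\alpha}$ on an open set. Moreover, a function with an $\alpha$-subsmooth epigraph need not be the sum of a convex function and a smooth function (Cannarsa and Sinestrari [CaS04], Section 2.1). Our main step is to show that finitely many smooth functions can accomplish together what none can alone. We construct a fixed finite family whose span contains, for every $x$, a function of $y$ comparable to $\|y-x\|^{1+\alpha}$, with coefficients bounded uniformly in $x$.

In Section 2, we derive the necessary conditions, which hold for all closed sets. In Section 3, we construct the finite family just described. In Section 4, we use it to build representations and to establish the table. In Section 5, we find the optimal range of Hölder exponents and give the corresponding result for functions.

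As for notation, a prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and the dimension of a cone is the dimension of its linear span.

## 2. NECESSARY CONDITIONS

Taking limits in (1.7) shows that a set that is subsmooth around $x^*$ is regular at all its points near $x^*$. At a regular point $x$, the cone $T_S(x)$ is convex, and the mapping $T_S$ is inner semicontinuous relative to $S$ ([RoW98], Corollaries 6.29 and 6.30).

The arguments of this section are mostly standard (compare [OzB04], [LLM09], [YeZ13]). We include them in the form needed later.

**Lemma 1:** Suppose that (1.6) holds on an open set $U$, and let $x\in S\cap U$. Then the representation is quasiregular at $x$, and every $z\in T_S(x)^*$ can be written as

$$z=J(x)'\zeta,\qquad \zeta\in N_X\big(\Psi(x)\big),\qquad\|\zeta\|\le\kappa\|z\|.$$

**Proof:** Let $w=\Psi(x)$ and $e\in\Re^n$. Since $X$ is convex, the ratio $\operatorname{dist}(\Psi(x+te),X)/t$ converges as $t\downarrow0$ to

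$$\delta(e)=\operatorname{dist}\big(J(x)e,T_X(w)\big)=\max\{\zeta'J(x)e\mid\zeta\in N_X(w),\ \|\zeta\|\le1\}.$$

Let $x_t$ be a point of $S$ nearest to $x+te$. By (1.6), the vectors $(x_t-x)/t$ have a limit point $\bar e\in T_S(x)$ with $\|e-\bar e\|\le\kappa\delta(e)$. The case $\delta(e)=0$ gives (1.5).

Furthermore, $z'e\le z'(e-\bar e)\le\kappa\|z\|\delta(e)$ for all $e$. The right-hand side is the support function of the compact convex set $\{J(x)'\zeta\mid\zeta\in N_X(w),\ \|\zeta\|\le\kappa\|z\|\}$, so $z$ belongs to this set. **Q.E.D.**

**Proposition 1:** Consider a convex representation of a closed set $S$, and let $x^*\in S$.

(a) If it is quasiregular at $x^*$, then $T_S(x^*)$ is convex.

(b) If it has an error bound at $x^*$, then $S$ is subsmooth around $x^*$. If in addition $J$ is $\beta$-Hölder near $x^*$, then $S$ is $\beta$-subsmooth around $x^*$.

(c) If it is quasinormal at $x^*$, then it has an error bound at $x^*$, and $\dim T_S(x)$ is constant for $x\in S$ near $x^*$.

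**Proof:** Part (a) follows from (1.5).

(b) Let $x,y\in S$ be near $x^*$, and let $z$ and $\zeta$ be as in Lemma 1. Since $\zeta'(\Psi(y)-\Psi(x))\le0$, we have

$$z'(y-x)\le\zeta'\big(J(x)(y-x)-\Psi(y)+\Psi(x)\big)\le\kappa\|z\|\,\omega_J(\|y-x\|)\,\|y-x\|,$$

where $\omega_J$ is the modulus of continuity of $J$ on a ball around $x^*$.

(c) Let $w^*=\Psi(x^*)$. We first claim that $\operatorname{dist}(w,C)$ is bounded by a multiple of $\|h(w)\|$ for $w\in X$ near $w^*$. Otherwise there are $w^k\in X$ converging to $w^*$ with $\rho_k=\operatorname{dist}(w^k,C)>k\|h(w^k)\|$. Let $\tilde w^k$ minimize

$$\|h(w)\|+\frac{\|w-w^k\|^2}{k\rho_k}$$

over $X$. Comparison with $w^k$ gives $\|\tilde w^k-w^k\|<\rho_k$, so $\tilde w^k\to w^*$ and $h(\tilde w^k)\ne0$. With $\lambda^k=h(\tilde w^k)/\|h(\tilde w^k)\|$, the optimality condition places $-\sum_i\lambda_i^k\nabla h_i(\tilde w^k)$ within $2/k$ of $N_X(\tilde w^k)$. A limit point of $\{\lambda^k\}$ contradicts quasinormality, and the claim follows.

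Now let $y$ be near $x^*$, and apply the claim to the projection $w$ of $\Psi(y)$ on $X$. Since $h$ is locally Lipschitz and $h(\Psi(y))=0$, we obtain (1.6).

Next let $H$ be the Jacobian of $h$ at $w^*$, and let $G$ be the closure of the convex cone $HT_X(w^*)$. Suppose that $G$ is not a subspace. Take a vector of $G$ that is not in $-G$, and subtract its projection on $-G$. The result is a nonzero $\lambda\in G\cap(-G)^*$, so $-H'\lambda\in N_X(w^*)$. Since $\lambda\in G$, there is a feasible direction $\xi$ of $X$ at $w^*$ with $\lambda_i(H\xi)_i>0$ whenever $\lambda_i\ne0$. The points $w^*+\xi/k$ then contradict quasinormality.

Thus $G$ is a subspace, and $0$ is a relative interior point of $HT_X(w^*)$. It follows that $V(w^*)$, the nullspace of $H$, meets the relative interior of $T_X(w^*)$. Let $L$ be the subspace parallel to the affine hull of $X$. Using Lemma 1, we obtain

$$\dim T_C(w^*)=\dim\big(L\cap V(w^*)\big).$$

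For $w\in C$ near $w^*$, we have $T_C(w)\subset L\cap V(w)$, and $\dim(L\cap V(w))\le\dim(L\cap V(w^*))$ by lower semicontinuity of rank. Hence $\dim T_S(x)\le\dim T_S(x^*)$ for $x\in S$ near $x^*$. The reverse inequality follows from (b) and the inner semicontinuity of $T_S$. **Q.E.D.**

## 3. A UNIVERSAL SYSTEM OF EQUALITY CONSTRAINTS

In this section, we construct a function $\psi$ that does not depend on the set to be represented. We borrow two devices. As in Assouad's embedding theorem [Ass83], widely separated scales share the same coordinates. The resulting interference between scales is then removed by a correction of the type of Bony's paraproduct [Bon81].

We will repeatedly use the estimate

$$\sum_{j=0}^\infty2^{-\sigma j}\min\{2,2^jd\}\le c_\sigma d^\sigma,\qquad d>0,\quad 0<\sigma<1,\tag{3.1}$$

where $c_\sigma$ depends only on $\sigma$. It follows by summing separately the geometric series over $2^jd\le1$ and over $2^jd>1$.

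**Lemma 2:** Let $0<\beta<\alpha<1$. There exist an integer $q$, a constant $M_0$, a function $\phi:\Re\to\Re^q$ with $\beta$-Hölder derivative, and a bounded function $b:\Re\to\Re^q$ such that

$$|t-s|^{1+\alpha}\le b(s)'\big(\phi(t)-\phi(s)\big)\le M_0|t-s|^{1+\alpha}\qquad\text{if }|t-s|\le2.$$

**Proof:** Let $\gamma=\alpha-\beta$. For $j\ge0$, define vectors in $\Re^2$ by

$$A_j(s)=2^{-\gamma j}(-\sin2^js,\ \cos2^js),\qquad B_j(t)=2^{-\beta j}(\cos2^jt,\ \sin2^jt).$$

Then $A_j(s)'B_j(t)=2^{-\alpha j}\sin 2^j(t-s)$. With $d=|t-s|$, we also have

$$\|A_j(t)-A_j(s)\|\le2^{-\gamma j}\min\{2,2^jd\},\qquad\|B_j(t)-B_j(s)\|\le2^{-\beta j}\min\{2,2^jd\}.\tag{3.2}$$

Let $N$ be a positive integer, to be chosen later, and write $j\sim l$ if $N$ divides $j-l$. Define

$$P(t)=\sum_{j\sim l,\ j<l}A_j(t)'B_l(t),\qquad R(s)=\sum_{j\sim l,\ j>l}A_j(s)'B_l(s),$$

$$\Lambda(s,t)=\sum_{i=0}^{N-1}\Big(\sum_{j\sim i}A_j(s)\Big)'\Big(\sum_{l\sim i}B_l(t)\Big)-P(t)-R(s).$$

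All these series converge absolutely and uniformly. We can write $\Lambda(s,t)=b(s)'\Phi(t)$ with $b$ bounded, where $\Phi(t)\in\Re^{2N+2}$ consists of the $N$ vectors $\sum_{l\sim i}B_l(t)$ and the scalars $P(t)$ and $1$.

The function $\Phi$ is $\beta$-Hölder. For its vector entries, this follows from (3.1) and (3.2). For $P$, note that when $j<l$,

$$|A_j(t)'B_l(t)-A_j(s)'B_l(s)|\le2\cdot2^{-\gamma j}2^{-\beta l}\min\{2,2^ld\},$$

and sum first over $j$ and then over $l$.

Separating the terms with $j=l$, we obtain

$$\Lambda(s,t)=\sum_{j=0}^\infty2^{-\alpha j}\sin2^j(t-s)+E(s,t),\tag{3.3}$$

where

$$E(s,t)=\sum_{j\sim l,\ j<l}\big(A_j(s)-A_j(t)\big)'B_l(t)+\sum_{j\sim l,\ j>l}A_j(s)'\big(B_l(t)-B_l(s)\big).$$

By (3.2), the terms of these two sums are bounded in absolute value by

$$2^{-\beta(l-j)}\,2^{-\alpha j}\min\{2,2^jd\}\qquad\text{and}\qquad2^{-\gamma(j-l)}\,2^{-\alpha l}\min\{2,2^ld\},$$

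respectively. Since $|j-l|$ is a positive multiple of $N$, Eq. (3.1) yields

$$|E(s,t)|\le\Big(\frac1{2^{\beta N}-1}+\frac1{2^{\gamma N}-1}\Big)c_\alpha d^\alpha.$$

Choose $N$ so that this bound is at most $d^\alpha/18$, and let $\phi(t)=\int_0^t\Phi(\tau)\,d\tau$. Integrating (3.3), we have

$$b(s)'\big(\phi(t)-\phi(s)\big)=\sum_{j=0}^\infty2^{-(1+\alpha)j}(1-\cos2^jd)+\int_s^tE(s,\tau)\,d\tau.\tag{3.4}$$

Every term of the series is nonnegative. If $0<d\le2$, some $j\ge0$ satisfies $1\le2^jd\le2$, and the corresponding term is at least

$$(d/2)^{1+\alpha}(1-\cos1)\ge d^{1+\alpha}/9.$$

The integral is at most $d^{1+\alpha}/18$ in absolute value, so the expression (3.4) is at least $d^{1+\alpha}/18$. It is at most $(c_\alpha+1)d^{1+\alpha}$, because $|\Lambda(s,t)|\le(c_\alpha+1)d^\alpha$ by (3.1) and (3.3). Multiplying $b$ by 18 completes the proof. **Q.E.D.**

**Proposition 2:** Let $0<\beta<\alpha<1$ and $Q=[-1,1]^n$. There exist a function $\psi:\Re^n\to\Re^m$ with $\beta$-Hölder Jacobian, a constant $M$, and vectors $a(x)\in\Re^{n+m}$, $x\in Q$, with the following properties. For all $x,y\in Q$, we have $\|a(x)\|\le M$ and $J(x)'a(x)=0$, and the function

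$$K(x,y)=a(x)'\big(\Psi(y)-\Psi(x)\big)$$

satisfies

$$\|y-x\|^{1+\alpha}\le K(x,y)\le M\|y-x\|^{1+\alpha}.\tag{3.5}$$

Here $m=qn$, where $q$ depends only on $\alpha$ and $\beta$.

**Proof:** Let $\psi(x)=(\phi(x_1),\ldots,\phi(x_n))$ and $a(x)=(0,b(x_1),\ldots,b(x_n))$. Then (3.5) follows from Lemma 2 and the inequalities

$$\|e\|^{1+\alpha}\le\sum_i|e_i|^{1+\alpha}\le n\|e\|^{1+\alpha}.$$

By Lemma 2, the derivative of $b(s)'\phi(t)$ with respect to $t$ vanishes at $t=s$, so $J(x)'a(x)=0$. **Q.E.D.**

## 4. QUASIREGULAR AND PSEUDONORMAL REPRESENTATIONS

We now choose the convex set $X$. For a compact set $S$ and $p\in S$, let $\eta_\alpha(p)\in[0,\infty]$ be the least constant such that

$$z'(y-p)\le\eta_\alpha(p)\|y-p\|^{1+\alpha}$$

for all $y\in S$ with $y\neq p$ and all unit vectors $z\in T_S(p)^*$. Thus $S$ is $\alpha$-subsmooth around $x^*$ exactly when $\eta_\alpha$ is bounded near $x^*$.

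**Proposition 3:** Let $S$ be a nonempty compact set, and let $0<\beta<\alpha<1$. Then $S$ has a convex representation, with $\beta$-Hölder Jacobian, that has the following properties at every $x^*\in S$.

(a) If $\eta_\alpha(x^*)<\infty$, it admits Lagrange multipliers at $x^*$.

(b) If $\eta_\alpha(x^*)<\infty$ and $T_S(x^*)$ is convex, it is quasiregular at $x^*$.

(c) If $S$ is $\alpha$-subsmooth around $x^*$, it has an error bound at $x^*$.

(d) If $S$ is $\alpha$-subsmooth around $x^*$ and $T_S(x^*)$ has nonempty interior, it is normal at $x^*$.

**Proof:** After rescaling, we may assume that $S$ lies in the interior of $Q$. Let $\psi$, $a$, $K$, and $M$ be as in Proposition 2.

For each $p\in S$ with $\eta_\alpha(p)<\infty$ and each unit vector $z\in T_S(p)^*$, define

$$c(p)=2\eta_\alpha(p)+1,\qquad\zeta_{p,z}=(z,0)-c(p)a(p),\qquad\ell_{p,z}(w)=\zeta_{p,z}'\big(w-\Psi(p)\big).$$

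Then $\|\zeta_{p,z}\|\le(1+M)c(p)$, and

$$\ell_{p,z}\big(\Psi(y)\big)=z'(y-p)-c(p)K(p,y),\qquad y\in Q.\tag{4.1}$$

In particular, by (3.5),

$$\ell_{p,z}\big(\Psi(x)\big)\le-\tfrac12c(p)\|x-p\|^{1+\alpha},\qquad x\in S.\tag{4.2}$$

Let $Y$ be the set of all $y\in Q$ with $y\notin S$ for which $\Psi(y)$ satisfies every inequality $\ell_{p,z}\le0$. To exclude these remaining points, define for $y\in Y$

$$\ell_y(w)=\tfrac12\operatorname{dist}(y,S)^{1+\alpha}-a(y)'\big(w-\Psi(y)\big).$$

We have $\ell_y(\Psi(y))>0$, while

$$\ell_y\big(\Psi(x)\big)\le-\tfrac12\|x-y\|^{1+\alpha},\qquad x\in S.\tag{4.3}$$

Let $X$ be the set of points of $Q\times\Re^m$ at which all the affine functions $\ell_{p,z}$ and $\ell_y$ are nonpositive. It is closed and convex, and it satisfies (1.2) by construction. Write $w^*=\Psi(x^*)$.

(a) For each unit vector $z\in T_S(x^*)^*$, the function $\ell_{x^*,z}$ is nonpositive on $X$ and vanishes at $w^*$. Hence $\zeta_{x^*,z}\in N_X(w^*)$. Since $J(x^*)'\zeta_{x^*,z}=z$, Eq. (1.4) holds.

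(b) Taking polars in (1.4) gives (1.5), because $T_S(x^*)$ is closed and convex.

(c) Let $\bar c$ be a bound for $c(p)$ near $x^*$. Let $y\notin S$ be near $x^*$, let $p$ be a point of $S$ nearest to $y$, and put $d=\|y-p\|$. The unit vector $z=(y-p)/d$ belongs to $T_S(p)^*$. If $y$ is close enough to $x^*$, Eqs. (3.5) and (4.1) give

$$\ell_{p,z}\big(\Psi(y)\big)\ge d-\bar cMd^{1+\alpha}\ge d/2.$$

Since $\ell_{p,z}\le0$ on $X$, we obtain (1.6) with $\kappa=2(1+M)\bar c$. We also see that $Y$ misses a neighborhood of $x^*$.

(d) Let $e$ be an interior point of $T_S(x^*)$. Since $S$ is regular at $x^*$, we can scale $e$ and choose $\rho>0$ so that $z'e\le-1$ for all unit vectors $z\in T_S(p)^*$ with $\|p-x^*\|\le\rho$. Reduce $\rho$ so that the closed ball of radius $\rho$ around $x^*$ misses $Y$, and so that for all such $p$ and $z$ we have $c(p)\le\bar c$ and

$$\zeta_{p,z}'J(x^*)e=z'e-c(p)\,a(p)'\big(J(x^*)-J(p)\big)e\le-\tfrac12.$$

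For these $p$ and $z$, all $t>0$, and all $v\in\Re^{n+m}$,

$$\ell_{p,z}\big(w^*+tJ(x^*)e+v\big)\le-t/2+(1+M)\bar c\,\|v\|.$$

By (4.2) and (4.3), all the other affine functions defining $X$ are nonpositive on the ball of radius $\rho^{1+\alpha}/(2+2M)$ around $w^*$. Therefore $w^*+tJ(x^*)e$ is an interior point of $X$ for small $t>0$. If $\zeta\in N_X(w^*)$ and $J(x^*)'\zeta=0$, the linear function $\zeta'w$ attains its maximum over $X$ at this interior point, so $\zeta=0$. **Q.E.D.**

For semialgebraic sets, the Hölder hypotheses come for free. We use the following theorem on uniform asymptotics (see van den Dries and Miller [DrM96], Section 4). *If $\theta(\xi,t)$ is a real-valued semialgebraic function defined for $t>0$ and for $\xi$ in a semialgebraic set, there is a finite set of exponents such that for each $\xi$, either $\theta(\xi,t)=0$ for all small $t$, or $\theta(\xi,t)/t^r$ has a finite nonzero limit as $t\downarrow0$ for one of these exponents $r$.*

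**Lemma 3:** Let $S$ be compact and semialgebraic. There is an $\alpha\in(0,1)$ such that $\eta_\alpha$ is finite on $S$, and $S$ is $\alpha$-subsmooth around every point around which it is subsmooth.

**Proof:** For $x\in S$, $\rho\ge0$, and $t>0$, let $\theta(x,\rho,t)$ be the supremum of $z'(y-p)/\|y-p\|$ subject to

$$p,y\in S,\qquad\|p-x\|\le\rho,\qquad0<\|y-p\|\le t,\qquad z\in T_S(p)^*,\qquad\|z\|\le1,$$

with value 0 if there are no such vectors. This function takes values in $[0,1]$, and it is semialgebraic by the Tarski-Seidenberg theorem. Choose $\alpha\in(0,1)$ smaller than all its positive exponents.

Whenever $\theta(x,\rho,t)\to0$ as $t\downarrow0$, we then have $\theta(x,\rho,t)\le ct^\alpha$ for all $t>0$, with $c$ depending on $x$ and $\rho$. For $\rho=0$, this convergence holds at every $x$, by compactness and the definition of the tangent cone. If $S$ is subsmooth around $x$, it also holds for some $\rho>0$. **Q.E.D.**

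Combining Propositions 1 and 3 with Lemma 3, we obtain the first of our two main results.

**Proposition 4:** Every nonempty compact semialgebraic set $S$ has a convex representation that:

(a) admits Lagrange multipliers at every point of $S$;

(b) is quasiregular at every point where the tangent cone of $S$ is convex;

(c) has an error bound at every point around which $S$ is subsmooth.

No convex representation of $S$, local or global, is quasiregular at a point not covered by (b), or has an error bound at a point not covered by (c).

The first three rows of the table in Section 1 follow by intersecting a closed semialgebraic set with a closed ball around $x^*$. The next result gives the last row.

**Proposition 5:** Let $S$ be closed and let $x^*\in S$. Assume either that $S$ is semialgebraic, or that it is $\alpha$-subsmooth around $x^*$ for some $\alpha\in(0,1)$. The following are equivalent:

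(i) $S$ has a local representation that is normal at $x^*$, that is, $S$ is amenable at $x^*$.

(ii) $S$ has a local representation that is pseudonormal at $x^*$.

(iii) $S$ has a local representation that is quasinormal at $x^*$.

(iv) $S$ is subsmooth around $x^*$, and $\dim T_S(x)$ is constant for $x\in S$ near $x^*$.

**Proof:** The definitions give (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii), and Proposition 1 gives (iii) $\Rightarrow$ (iv).

Assume (iv), and let $r$ be the constant dimension. By Lemma 3, in both cases $S$ is $\alpha$-subsmooth around $x^*$ for some $\alpha\in(0,1)$, say with constant $c$. Let $L(x)$ be the span of $T_S(x)$. It depends continuously on $x\in S$ near $x^*$. Indeed, by inner semicontinuity, a basis of $L(x)$ chosen from $T_S(x)$ is approximated by tangent vectors at nearby points, and these form bases because the dimension is constant.

Choose orthogonal coordinates $x=(s,v)\in\Re^r\times\Re^{n-r}$ in which $L(x^*)=\Re^r\times\{0\}$. For $x\in S$ near $x^*$, the subspace $L(x)$ is the graph of a matrix $D(x)$, where $D$ is continuous and $D(x^*)=0$. Let $U$ be a small closed ball around $x^*$ such that $\|D(x)\|\le1/8$ on $S\cap U$.

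For every unit vector $\xi\in\Re^{n-r}$, the vector $(-D(x)'\xi,\xi)$ is orthogonal to $L(x)$, so it belongs to $T_S(x)^*$. Hence for $x=(s,v)$ and $\tilde x=(\tilde s,\tilde v)$ in $S\cap U$,

$$\|\tilde v-v-D(x)(\tilde s-s)\|\le2c\|\tilde x-x\|^{1+\alpha}.\tag{4.4}$$

Shrink $U$ so that the right-hand side is at most $\|\tilde x-x\|/4$. It follows that

$$\|\tilde x-x\|\le2\|\tilde s-s\|.\tag{4.5}$$

If $r=0$, then $x^*$ is isolated, and we may take $\psi(x)=x$ and $X=\Re^n\times\{x^*\}$. Otherwise, $S\cap U$ is the graph of a function on its projection $S_0\subset\Re^r$, which is compact. By (4.4), (4.5), and the continuity of $D$, Whitney's extension theorem [Whi34] extends this function to a smooth function $\chi:\Re^r\to\Re^{n-r}$.

If $x=(s,v)\in S$ is interior to $U$, the tangents of $S$ at $x$ project to tangents of $S_0$ at $s$. Thus $T_{S_0}(s^*)$ has nonempty interior, since $T_S(x^*)$ is convex and spans $\Re^r\times\{0\}$. Also, $z\in T_{S_0}(s)^*$ implies that $(z,0)\in T_S(x)^*$. Together with (4.5), this shows that $S_0$ is $\alpha$-subsmooth around $s^*$.

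By Proposition 3(d), $S_0$ has a convex representation $(X_0,\psi_0)$ that is normal at $s^*$. Then

$$\psi(s,v)=\big(\psi_0(s),\ v-\chi(s)\big),\qquad X=\{(s,v,u,\tilde u)\mid(s,u)\in X_0,\ \tilde u=0\}$$

is a convex representation of $S\cap U$. A normal to $X$ at $\Psi(x^*)$ has the form $\zeta=(\zeta_s,0,\zeta_u,\tilde\zeta)$, with $(\zeta_s,\zeta_u)$ normal to $X_0$. If $J(x^*)'\zeta=0$, the $v$-component of this equation gives $\tilde\zeta=0$, and normality of $(X_0,\psi_0)$ then gives $\zeta=0$. **Q.E.D.**

**Example 1:**

Consider the following subsets of the plane at the origin. The set $\{x\mid x_1x_2=0\}$ has a local representation that admits Lagrange multipliers, but none that is quasiregular. The set $\{x\mid|x_2|=x_1^2\}$ is regular at all its points but is not subsmooth. It has a quasiregular local representation, but none with an error bound.

The set $\{x\mid|x_2|\le x_1^2\}$ is subsmooth, but the dimension of its tangent cone drops at the origin. It has a local representation with an error bound, but none that is pseudonormal. Its description by two concave inequalities is pseudonormal in the sense of [BeO02], so the equality form (1.3) is essential in Proposition 5.

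## 5. THE OPTIMAL EXPONENT AND CONVEX COMPOSITE FUNCTIONS

We now drop semialgebraicity. Propositions 1 and 3 show that a closed set is $\alpha$-subsmooth around a point for some $\alpha>0$ if and only if it has a local representation there with Hölder Jacobian and an error bound. The passage from the set to the representation loses an arbitrarily small part of the exponent. In contrast with the case $\alpha=1$, this loss cannot be avoided.

**Proposition 6:** Let $0<\alpha<1$.

(a) If a closed set $S$ is $\alpha$-subsmooth around $x^*$, then for every $\beta\in(0,\alpha)$ it has a local representation with $\beta$-Hölder Jacobian and an error bound at $x^*$.

(b) There is a closed set in $\Re^2$ that is $\alpha$-subsmooth around all its points, and has at no boundary point a local representation with $\alpha$-Hölder Jacobian and an error bound.

**Proof:** For (a), apply Proposition 3(c) to the intersection of $S$ with a closed ball around $x^*$.

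(b) Let $\pi$ be the function of period 1 that equals $s(1-s)$ on $[0,1]$, and let $S$ be the epigraph of the Lipschitz function

$$f(s)=\sum_{j=0}^\infty2^{-(1+\alpha)j}\pi(2^js).$$

Denote right derivatives by a dot. The series $\dot f(s)=\sum_j2^{-\alpha j}\dot\pi(2^js)$ converges uniformly. Hence $\dot f$ has one-sided limits, is continuous at nondyadic points, and jumps upward by at least $2\cdot2^{-\alpha j}$ at each multiple of $2^{-j}$.

For $t>s$, we have $\dot\pi(t)-\dot\pi(s)\ge-\min\{2,2(t-s)\}$, so (3.1) gives $\dot f(t)-\dot f(s)\ge-2c_\alpha(t-s)^\alpha$. By integration,

$$f(t)\ge f(s)+\sigma(t-s)-2c_\alpha|t-s|^{1+\alpha}$$

for all $s$ and $t$, and all $\sigma$ between the one-sided derivatives of $f$ at $s$. The corresponding vectors $(\sigma,-1)$ generate the polar of the tangent cone at $p(s)=(s,f(s))$. Thus $S$ is $\alpha$-subsmooth around all its points.

Suppose that a local representation with $\alpha$-Hölder Jacobian and an error bound exists at some boundary point. By Lemma 1, there are a nondegenerate compact interval $I$ and a constant $R$ such that for each $s\in I$, some $\zeta$ satisfies

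$$\zeta\in N_X\big(\Psi(p(s))\big),\qquad\|\zeta\|\le R,\qquad\big(J(p(s))'\zeta\big)_2=-1.\tag{5.1}$$

The set of these pairs $(s,\zeta)$ is compact. Given $\epsilon>0$, cover the ball $\|\zeta\|\le R$ by finitely many closed balls of radius $\epsilon$ centered in it. For each of them, the set of $s\in I$ for which (5.1) has a solution in that ball is closed. These sets cover $I$, so one contains a nonempty open interval $I_\epsilon$. We thus obtain a vector $\zeta_0$ and solutions $\zeta(s)$ of (5.1) such that $\|\zeta(s)-\zeta_0\|\le\epsilon$ for all $s\in I_\epsilon$.

Below, $c_1$, $c_2$, and $c_3$ are constants independent of $\epsilon$. Define

$$v(s)=-\zeta_0'\Psi\big(p(s)\big),\qquad\big(g_1(s),g_2(s)\big)=-J\big(p(s)\big)'\zeta_0.$$

The functions $g_1$ and $g_2$ are continuous, and $|g_2-1|\le c_1\epsilon$ on $I_\epsilon$. Take $\epsilon$ small enough that $g_2\ge1/2$ there. The vector $\xi(s)=g_2(s)\zeta(s)-\zeta_0$ has norm at most $c_2\epsilon$, and $J(p(s))'\xi(s)$ has the form $(\sigma(s),0)$. Since $g_2(s)\zeta(s)$ is normal to $X$, we have for $s,t\in I_\epsilon$

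$$v(t)-v(s)\ge\xi(s)'\big(\Psi(p(t))-\Psi(p(s))\big)\ge\sigma(s)(t-s)-c_3\epsilon|t-s|^{1+\alpha}.\tag{5.2}$$

The last step uses the Hölder continuity of $J$ and the Lipschitz continuity of $p$. Interchanging $s$ and $t$ and adding, we obtain

$$\sigma(t)-\sigma(s)\ge-2c_3\epsilon(t-s)^\alpha,\qquad t>s.$$

At nondyadic points, $v$ is differentiable, and (5.2) forces $\sigma=g_1+g_2\dot f$. The bounded function $g_1+g_2\dot f$ therefore falls by at most $2c_3\epsilon\,2^{-\alpha j}$ between consecutive multiples of $2^{-j}$ in $I_\epsilon$, while it jumps upward by at least $2^{-\alpha j}$ at each of them.

Fix $\epsilon$ so that also $2c_3\epsilon\le1/2$. The net increase over these multiples is at least $\tfrac12\big(2^j|I_\epsilon|-2\big)2^{-\alpha j}$, where $|I_\epsilon|$ is the length of $I_\epsilon$. This tends to infinity with $j$, a contradiction. **Q.E.D.**

We close with the counterpart of our construction for functions. Following Spingarn [Spi81], a function is *lower-$C^1$* if locally it has the form $\max_{\tau\in\mathcal T}F(x,\tau)$, where $\mathcal T$ is compact, and $F$ and $\nabla_xF$ are jointly continuous.

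**Proposition 7:**

(a) Let $\alpha$, $Q$, and $\Psi$ be as in Proposition 2. Suppose that $f:Q\to\Re$ satisfies

$$f(y)\ge f(x)+z(x)'(y-x)-c\|y-x\|^{1+\alpha},\qquad x,y\in Q,$$

for some $c\ge0$ and some bounded function $z$. Then $f=G\circ\Psi$ on $Q$ for a real-valued convex function $G$.

(b) A semialgebraic function on an open set is lower-$C^1$ if and only if it is locally the composition of a real-valued convex function with a smooth mapping into a finite-dimensional space.

**Proof:** (a) Define

$$G(w)=\sup_{x\in Q}\Big\{f(x)+\big((z(x),0)-c\,a(x)\big)'\big(w-\Psi(x)\big)\Big\}.$$

At $w=\Psi(y)$, every term is at most $f(y)$ by (3.5), with equality for $x=y$. The slopes are bounded, so $G$ is finite everywhere.

(b) A real-valued convex function is locally the maximum of a compact family of affine functions, so every such composition is lower-$C^1$.

Conversely, let $f$ be semialgebraic and lower-$C^1$. Its subgradients are the convex combinations of the active gradients $\nabla_xF(x,\tau)$ ([RoW98], Theorem 10.31). On a small cube they are therefore bounded, and each subgradient $z$ at $x$ satisfies

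$$f(y)\ge f(x)+z'(y-x)-\omega(\|y-x\|)\|y-x\|,$$

with $\omega(t)\to0$ as $t\downarrow0$. The least nonnegative nondecreasing $\omega$ with this property is semialgebraic and bounded, so $\omega(t)\le ct^\alpha$ for some $c$ and some $\alpha\in(0,1)$. Part (a) applies after an affine change of variables. **Q.E.D.**

Part (a) covers the supremum of any uniformly bounded family of smooth functions whose gradients are uniformly bounded and uniformly $\alpha$-Hölder on $Q$. Infinitely many inequality constraints of this kind can thus be replaced by one convex constraint and a fixed finite system of equalities.

Finally, we note a limit of the method. Adding (3.5) to the same relation with $x$ and $y$ interchanged shows that $\|a(x)-a(y)\|$ is at least a positive multiple of $\|x-y\|^\alpha$. Since $a$ is bounded, counting the points of a fine grid gives $n+m\ge n/\alpha$. Thus the number of additional variables in Proposition 2 must grow as $\alpha\downarrow0$. We do not know whether every subsmooth set, with no Hölder or semialgebraic assumption, has a local representation with an error bound. Nor do we know whether the representation in Proposition 4 can itself be chosen semialgebraic.
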